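\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[T1]{fontenc}
\renewcommand{\contentsname}{Content}
\newcommand{\Max}{\mathsf{Max}_{D(N)}}

\begin{document}

\begin{center}
{\Large Consistency of a weighted max-type two-sample test:\\ elementary approach}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent
{\bf Summary}

\medskip
\noindent
\'Cmiel \& Ledwina (2025) proposed a two-sample test, $\Max$, which maximises a weighted rank process over $D(N)$ grid points, where $N$ is the total sample size. They showed that it is consistent against every alternative when the sample sizes are comparable, $D(N)\to\infty$ and $D(N)=o(N)$. We give a short proof of this result. The normalised statistic is bounded below by twice the Kolmogorov distance between the two samples, up to a grid error, and above by a multiple of the square root of that distance. Both bounds are deterministic, and consistency follows from the Glivenko--Cantelli theorem alone. The same proof covers all $D(N)\le N$ tending to infinity, including the grid used in practice.

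\tableofcontents

\section{Introduction}

Dividing the difference of two empirical distribution functions by its standard deviation makes the Kolmogorov--Smirnov test more sensitive in the tails. Statistics of this kind were considered by Canner (1975) and Miller \& Siegmund (1982), and the limiting null distribution of Canner's statistic was studied by Finner \& Gontscharuk (2018). Ledwina \& Wy{\l}upek (2012a) introduced a one-sided version on a dyadic grid. Its two-sided counterpart is the test $\Max$ of \'Cmiel \& Ledwina (2025). For a recent survey, see Ledwina (2026).

The main theoretical result on $\Max$ is its consistency, Proposition 1 of \'Cmiel \& Ledwina (2025). Their proof, which builds on Ledwina \& Wy{\l}upek (2012a), is the only one we know of, and it has three parts. The statistic is approximated by a maximum of linear rank statistics with a continuity correction. Lemma 3 of Ledwina \& Wy{\l}upek (2012b) then bounds this maximum by $O_P(\sqrt{\log\log D(N)})$ under the null hypothesis. Finally, under an alternative, the process is split at a suitable dyadic point into a drift and a remainder, and the remainder is controlled by weak convergence of the Kolmogorov--Smirnov statistic.

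We replace all three parts with one observation. Along the ordered pooled sample, the difference of the empirical distribution functions is a walk that starts and ends at zero and has steps of size $O(1/N)$. Such a walk is small wherever the weight is large, and it changes little between neighbouring grid points. This is enough to compare $\Max$ with the unweighted statistic in both directions.

The ingredients are classical. The walk goes back to Gnedenko \& Korolyuk (1951); see also Hodges (1958). Bounding each sample's distribution function by a multiple of the pooled one is familiar from Chernoff \& Savage (1958), and the population analogue of the step bound is the boundedness of comparison densities noted in Section 2.2 of Ledwina \& Zagda\'nski (2024). The last step is the textbook argument for consistency of the Kolmogorov--Smirnov test. Our contribution is the comparison in Lemma 1 and its use for $\Max$.

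We first fix the notation and describe the walk, in Section 2. Next, in Section 3, we state the comparison and the consistency result. Section 4 comments on the scope of the method. Complete proofs are given in the Appendix.

\section{Preliminaries: notation, test statistic and related walk}

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent random samples from continuous distribution functions $F$ and $G$, and put $N=m+n$. Throughout, for a fixed $\lambda_*\in(0,1/2]$,
\begin{equation}\label{balance}
\lambda_*\le m/N\le 1-\lambda_* .
\end{equation}
Write $F_m$, $G_n$ and $H_N$ for the empirical distribution functions of the first, the second and the pooled sample. Ties have probability zero, so we take the ordered pooled observations to be $Z_1<\dots<Z_N$. Then $H_N^{-1}(p)=Z_{\lceil Np\rceil}$ for $p\in(0,1)$.

Given a positive integer $D=D(N)$, set $p_j=j/(D+1)$ for $j=0,\dots,D$. The test statistic is $\Max=\eta_N M_N$, where $\eta_N=\sqrt{mn/N}$ and
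\[
M_N=\max_{1\le j\le D}
\frac{|F_m(H_N^{-1}(p_j))-G_n(H_N^{-1}(p_j))|}{\sqrt{p_j(1-p_j)}} .
\]
\'Cmiel \& Ledwina (2025) take $D+1$ to be a power of two; we do not need this restriction. The statistic depends only on ranks, so its law under $F=G$ is the same for every continuous $F$. For a level $\alpha\in(0,1)$, let $c(\alpha,N)$ be the smallest $c$ such that $P(\Max>c)\le\alpha$ under $F=G$. The test rejects when $\Max>c(\alpha,N)$. Rejecting or randomising in the case of equality can only increase the power, so our results apply to those conventions as well.

Now define the walk
\[
W_0=0,\qquad W_k=F_m(Z_k)-G_n(Z_k),\quad k=1,\dots,N.
\]
Each step equals $1/m$ or $-1/n$, and $m,n\ge\lambda_*N$ by (\ref{balance}). Hence
\begin{equation}\label{walk}
W_0=W_N=0,\qquad |W_k-W_l|\le\frac{|k-l|}{\lambda_*N},\quad 0\le k,l\le N.
\end{equation}
In this notation, $M_N$ and the Kolmogorov distance $K_N=\sup_z|F_m(z)-G_n(z)|$ are
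\[
M_N=\max_{1\le j\le D}\frac{|W_{\lceil Np_j\rceil}|}{\sqrt{p_j(1-p_j)}},
\qquad
K_N=\max_{0\le k\le N}|W_k| .
\]

\section{Comparison of $\Max$ with the distance between $F_m$ and $G_n$}

\subsection{Deterministic bounds}

The following inequalities use only (\ref{walk}), so they hold under the null hypothesis and under alternatives alike.

\medskip
\noindent
{\bf Lemma 1.} {\it If {\rm(\ref{balance})} holds and $D\le N$, then, for any two samples without ties,}
\begin{equation}\label{sandwich}
2K_N-\frac{2}{\lambda_*(D+1)}\;\le\; M_N\;\le\; 2\sqrt{\frac{K_N}{\lambda_*}} .
\end{equation}

\subsection{Consistency of the test}

By (\ref{sandwich}), on grids with $D(N)\to\infty$ the quantity $M_N$ tends to zero exactly when $K_N$ does. This leads to the main result.

\medskip
\noindent
{\bf Proposition 1.} {\it Assume {\rm(\ref{balance})}. Let $D(N)\to\infty$, with $D(N)\le N$ for all large $N$. Then, for every $\alpha\in(0,1)$ and all continuous $F\ne G$,}
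\[
P\bigl(\Max>c(\alpha,N)\bigr)\to1\qquad\mbox{\it as } N\to\infty .
\]

If $D(N)=o(N)$, then $D(N)\le N$ for all large $N$. So this statement contains Proposition 1 of \'Cmiel \& Ledwina (2025) in full. As there, $m/N$ need not converge.

It also covers the grid those authors use in their data analysis and simulations, where $D(N)$ is the largest number of the form $2^{s+1}-1$ not exceeding $N$. For this grid $D(N)\ge N/2$, so the assumption $D(N)=o(N)$ fails. This gap between theory and practice is pointed out in Section 4.3 of Ledwina (2026). The choice $D(N)=N-1$, which gives Canner's statistic, is covered too.

\section{Discussion}

Under a fixed alternative, $\Max$ grows like $\sqrt N$. Consistency therefore requires only that the critical value be $o(\sqrt N)$, and the upper bound in (\ref{sandwich}) gives this without any study of the weighted process. That bound is crude. It does not recover the order $\sqrt{\log\log D(N)}$ of the critical value, which is useful for questions about local alternatives but is not needed for consistency.

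Some limit on the size of the grid is unavoidable. Take $m=n$ and $\lambda_*=1/2$, so that $|W_1|=2/N$ for all samples. The terms of $M_N$ with $p_j\le 1/N$ are then non-random, and the first of them is at least $2\sqrt{D+1}/N$. The remaining terms are at most $2\sqrt2$, by the proof of the upper bound in Lemma 1. Hence, if $D+1\ge 2N^2$, the statistic is a constant and the test cannot be consistent.

\section*{Appendix: Proofs}
\addcontentsline{toc}{section}{Appendix: Proofs}

\noindent
{\bf Proof of Lemma 1.} {\it Upper bound.} Let $p=p_j$ with $1\le j\le D$, and let $k=\lceil Np\rceil$. Since $D\le N$, we have $Np\ge 1/2$, and so $Np\le k\le 2Np$. Comparing $W_k$ with $W_0$ and with $W_N$ in (\ref{walk}) gives
\[
\lambda_*|W_k|\le\frac{\min\{k,N-k\}}{N}\le 2\min\{p,1-p\}\le 4p(1-p).
\]
Multiplying this by $|W_k|\le K_N$, we get $W_k^2/\{p(1-p)\}\le 4K_N/\lambda_*$, as required.

{\it Lower bound.} Choose $k<N$ with $|W_k|=K_N$, which is possible because $W_N=W_0$. Take the largest $j\in\{0,\dots,D\}$ with $Np_j\le k$, and put $l=\lceil Np_j\rceil$. Then $0\le k-l<N/(D+1)$, so (\ref{walk}) yields
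\[
|W_l|\ge K_N-\frac{1}{\lambda_*(D+1)} .
\]
It remains to note that $M_N\ge 2|W_l|$. For $j\ge1$ this holds because $p_j(1-p_j)\le 1/4$, and for $j=0$ because $W_l=W_0=0$. \hfill$\Box$

\bigskip
\noindent
{\bf Proof of Proposition 1.} The only probabilistic tool is the Glivenko--Cantelli theorem: the empirical distribution function of an i.i.d.\ sample converges uniformly to the true one, almost surely and hence in probability (van der Vaart, 1998, Theorem 19.1).

Fix $F\ne G$ and put $\kappa=\sup_z|F(z)-G(z)|>0$. Let $P_1$ refer to samples from $F$ and $G$, and $P_0$ to two samples from $F$. By (\ref{balance}), both $m$ and $n$ tend to infinity. So the Glivenko--Cantelli theorem and the triangle inequality give $K_N\to0$ in $P_0$-probability and $K_N\to\kappa$ in $P_1$-probability. Using the upper bound in (\ref{sandwich}) under $P_0$, and the lower bound with $D(N)\to\infty$ under $P_1$, we obtain
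\[
P_0(M_N>\kappa)\to0\qquad\mbox{and}\qquad P_1(M_N>\kappa)\to1 .
\]
The first relation shows that $c(\alpha,N)\le\kappa\eta_N$ for all large $N$. For such $N$ the power is at least $P_1(M_N>\kappa)$, which tends to 1. \hfill$\Box$

\section*{References}
\addcontentsline{toc}{section}{References}

\begin{description}\setlength{\itemsep}{0pt}

\item Canner, P.L. (1975). A simulation study of one- and two-sample Kolmogorov--Smirnov statistics with a particular weight function. {\it Journal of the American Statistical Association} {\bf 70}, 209--211.

\item Chernoff, H. \& Savage, I.R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. {\it Annals of Mathematical Statistics} {\bf 29}, 972--994.

\item \'Cmiel, B. \& Ledwina, T. (2025). Diagnostic tools for exploring differences in distributional properties between two samples: nonparametric approach. {\it arXiv}:2503.01671. Published in {\it Asymptotic and Methodological Statistics: Festschrift in Honor of Marie Hu\v{s}kov\'a}, 357--380, Springer, Cham, 2026. We follow the numbering of the arXiv version.

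\item Finner, H. \& Gontscharuk, V. (2018). Two-sample Kolmogorov--Smirnov-type tests revisited: old and new tests in terms of local levels. {\it Annals of Statistics} {\bf 46}, 3014--3037.

\item Gnedenko, B.V. \& Korolyuk, V.S. (1951). On the maximum discrepancy between two empirical distributions. {\it Doklady Akademii Nauk SSSR} {\bf 80}, 525--528.

\item Hodges, J.L. (1958). The significance probability of the Smirnov two-sample test. {\it Arkiv f\"or Matematik} {\bf 3}, 469--486.

\item Ledwina, T. (2026). On weighted Kolmogorov--Smirnov-type tests for the two-sample problem. {\it arXiv}:2612.05321.

\item Ledwina, T. \& Wy{\l}upek, G. (2012a). Nonparametric tests for stochastic ordering. {\it Test} {\bf 21}, 730--756.

\item Ledwina, T. \& Wy{\l}upek, G. (2012b). Two-sample test against one-sided alternatives. {\it Scandinavian Journal of Statistics} {\bf 39}, 358--381.

\item Ledwina, T. \& Zagda\'nski, A. (2024). ODC and ROC curves, comparison curves and stochastic dominance. {\it International Statistical Review} {\bf 92}, 431--454.

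\item Miller, R. \& Siegmund, D. (1982). Maximally selected chi square statistics. {\it Biometrics} {\bf 38}, 1011--1016.

\item van der Vaart, A.W. (1998). {\it Asymptotic Statistics}. Cambridge University Press, Cambridge.

\end{description}

\end{document}
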